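\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ta}{T_{\mathrm{ave}}}
\newcommand{\Tm}{T_{\max}}
\allowdisplaybreaks

\title{Random Access in DNA Storage: The Optimum for Three Strands,\\ and for Four Strands over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the random access problem for DNA storage, $k$ information strands are encoded by a linear code over $\F_q$, and encoded strands are sampled until a requested information strand can be decoded. For codes of unrestricted length, the smallest expected number of samples was known for $k\le 2$. Wang and Yaakobi obtained the upper bounds $0.8811k$ for $k=3$ and $0.862882k$ for $k=4$ as $q\to\infty$, and asked whether it is optimal to use all columns of the same Hamming weight equally often. We prove that it is, for $k=3$ over every finite field and for $k=4$ over every sufficiently large field. In these cases the optimal column distribution is unique, and the average and maximum criteria have the same optimum. As $q\to\infty$, the optimum tends to $0.881089\ldots k$ for $k=3$ and to $0.862789\ldots k$ for $k=4$. The second constant comes from a better construction, which has no columns of weight three. The lower bounds hold for all generator matrices of all lengths.
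\end{abstract}

\section{Introduction}
A DNA storage system keeps its strands in an unordered pool and reads them by random sampling, so the cost of retrieval is governed by the number of reads. Bar-Lev \textit{et al.}~\cite{cover} posed the \emph{random access problem}: choose a generator matrix $G\in\F_q^{k\times n}$ so that any one of the $k$ information strands can be decoded from few uniformly sampled columns. Without coding, the expected number of samples is $k$.

A sequence of constructions~\cite{cover,comb,geom,first,bodur,WY} has reduced this number. For unrestricted $n$ and $q\to\infty$, Wang and Yaakobi~\cite[Theorems 1 and 2]{WY} reached $0.8811k$ for $k=3$ and $0.862882k$ for $k=4$. In their matrices the multiplicity of a column depends only on its Hamming weight. The general lower bounds in~\cite{cover,WY} tend to $(k+1)/2$ as $n\to\infty$, which is about $0.667k$ and $0.625k$ in these two cases. To our knowledge, the optimum had not been determined for any $k\ge3$.

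We close this gap for $k=3$ and every $q$, and for $k=4$ and all sufficiently large $q$. The expected number of samples is not a convex function of the column distribution, so averaging over symmetries does not suffice. We expand it exactly around a candidate optimum and write the remainder as a combination of squares. A few coefficients are negative, and we show that the other terms outweigh them for every competing matrix.

Section~\ref{sec:pre} fixes notation and reviews earlier work. Section~\ref{sec:exp} develops the expansion for arbitrary $k$. Sections~\ref{sec:3} and~\ref{sec:4} treat $k=3$ and $k=4$, and Section~\ref{sec:con} lists open questions. The main estimate for $k=4$ is proved in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation and Problem Formulation}
For $G\in\F_q^{k\times n}$ of rank $k$, let $\tau_i(G)$ be the number of columns, drawn uniformly with replacement, until their span contains $e_i$. Let $\Ta(G)$ and $\Tm(G)$ be the average and the maximum of $\E[\tau_i(G)]$ over $i$. Following~\cite{WY}, their minima over $G$ are $\Ta(q,n,k)$ and $\Tm(q,n,k)$, and the limits inferior as $n\to\infty$ are $\Ta(q,k)$ and $\Tm(q,k)$.

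Subspaces of dimension $1,2,3$ are called \emph{points}, \emph{lines} and \emph{planes}. The points $e_i$ are the \emph{vertices}. Two vertices span an \emph{edge}, and three span a \emph{face}. For a subspace $U$, let $D(U)$ be the span of the vertices in $U$, and let $h(U)$ be the number of vertices outside $U$. We write $t^{\pm}=\max\{\pm t,0\}$, $\varphi(t)=t/(1-t)$ and $a(t)=(1-t)^{-2}$.

Replacing a zero column by any other column cannot increase $\tau_i$. We therefore describe $G$ by a probability distribution $w$ on points, and write $w(U)$ for the mass of the points of $U$. Let $S_n^w$ be the span of $n$ independent samples, and put
\[
F(w)=\sum_{n\ge0}\E\, h(S_n^w).
\]
Then $\Ta(G)=F(w)/k$. We say that $w$ has \emph{full rank} if $S^w_k$ is the whole space with positive probability. The function $F$ is lower semicontinuous, and each $\E[\tau_i]$ is continuous on full-rank distributions. Hence, for all $n$,
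\begin{equation}\label{eq:min}
\Tm(q,n,k)\ge\Ta(q,n,k)\ge\Ta(q,k)=\frac1k\min_w F(w).
\end{equation}
A distribution is \emph{symmetric} if the mass of a point depends only on its Hamming weight. If a symmetric distribution minimizes $F$, then $\Tm(q,k)=\Ta(q,k)$. The following questions are raised in the concluding section of~\cite{WY}.

\begin{problem}\label{pro:sym}
Is $F$ minimized by a symmetric distribution? Is $\Ta(q,k)=\Tm(q,k)$?
\end{problem}
\begin{problem}\label{pro:mon}
Are $\Ta(q,n,k)$ and $\Tm(q,n,k)$ monotone in $n$ for large $n$?
\end{problem}

\subsection{Related Work}
Boruchovsky \textit{et al.}~\cite{first} formulated the problem in terms of distributions on points, solved it for $k=2$, and suggested that symmetric constructions are optimal. Van de Voorde and Zullo~\cite{arcs} proved optimality results within restricted geometric families. Cao and Kiah~\cite{cao} studied optimal sampling for two given families of matrices. For $k\to\infty$, Hofmeister \textit{et al.}~\cite{LT} achieved about $0.7869k$ with symmetric binary codes. They proved a lower bound of $\pi k/4$ for such codes with bounded column weights under peeling, and Bar-Lev \textit{et al.}~\cite{pi4} extended it to optimal decoding of symmetric ensembles. These works do not give matching lower bounds for arbitrary matrices with $k=3$ or $4$.

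We use the evaluation formulas of~\cite{WY}, restated in \eqref{eq:F3} and \eqref{eq:Phi4}. The description of the second difference of a matroid rank function by parallel classes, which enters Lemma~\ref{lem:exp}, is due to Dughmi \textit{et al.}~\cite{DRY}. Our results are the following.
\begin{itemize}
\item For $k=3$ and every $q$, Theorem~\ref{thm:3} answers Problem~\ref{pro:sym} positively and gives the optimum as the minimum of an explicit function of two variables. Corollary~\ref{cor:mon} answers Problem~\ref{pro:mon} negatively for $k=3$.
\item For $k=4$, Theorem~\ref{thm:4} lowers the limiting upper bound to $0.862789\ldots k$ and proves that no matrix over any finite field does better. It answers Problem~\ref{pro:sym} positively for all sufficiently large $q$.
\end{itemize}

\section{An Exact Expansion of the Expected Number of Samples}\label{sec:exp}
In this section $K$ is either $\F_q$ or the field of formal Laurent series over $\F_q$. Let $v,w$ be full-rank Borel distributions on the points of $K^k$, and let $\delta=w-v$. We call $v$ the \emph{center}. Write $X\gtrdot U$ if $X\supset U$ and $\dim X=\dim U+1$, and define
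\[
Q(U)=\sum_{X\gtrdot U}\big(\delta(X)-\delta(U)\big)^2 .
\]
Thus $Q(0)=\sum_p\delta(p)^2$, $Q(K^k)=0$, and $Q(U)=\delta(U)^2$ for a hyperplane $U$. For a bounded measurable function $f$ on subspaces with $f(K^k)=0$, put
\[
(Lf)(U)=h(U)f(U)-\sum_{i:\,e_i\notin U}f(U+e_i).
\]
For a subspace $V$, define a signed measure $\omega_V$ on proper subspaces by
\begin{equation}\label{eq:omega}
\int f\,d\omega_V=\sum_{n\ge0}(n+1)\,\E\,(Lf)(V+S_n^v).
\end{equation}
Taking for $f$ the indicator of $\{U\subseteq X\}$ gives
\begin{equation}\label{eq:cum}
\omega_V\{U:U\subseteq X\}=h(X)\,(1-v(X))^{-2}\qquad(V\subseteq X\ne K^k).
\end{equation}
Finally, let
\[
g(p)=\sum_{n\ge0}(n+1)\,\E\,h(S_n^v+p),\qquad B(V)=\int Q\,d\omega_V,\qquad R(V)=\sum_{n\ge0}\E\,B(V+S_n^w).
\]

\begin{lemma}\label{lem:exp}
It holds that $F(w)=F(v)+\int g\,d\delta+R(0)$. In particular, $\int g\,d\delta$ is the derivative of $F$ at $v$ in the direction $\delta$.
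\end{lemma}
\begin{IEEEproof}[Proof of Lemma \ref{lem:exp}]
The operators $(A_\nu f)(U)=\int f(U+p)\,d\nu(p)$ commute. On functions vanishing at $K^k$, the norms of $A_v^n$ and $A_w^n$ decay geometrically. So $N_\nu=\sum_nA_\nu^n$ is the inverse of $I-A_\nu$ for $\nu=v,w$. Applying $N_w=N_v+N_wN_vA_\delta$ twice gives
\[
N_w=N_v+N_v^2A_\delta+N_wN_v^2A_\delta^2 .
\]
We apply this to $h$ and evaluate at $0$. It remains to see that $A_\delta^2h=LQ$. We have
\[
\dim(U+p+p')=\dim U+1_{p\notin U}+1_{p'\notin U}-1_{U+p=U+p'\ne U}.
\]
Since $\delta$ has total mass zero, $A_\delta^2\dim=-Q$. Now use $h(U)=\sum_i(\dim(U+e_i)-\dim U)$.
\end{IEEEproof}

The next lemma reduces the sign of $\omega_V$ to coefficients attached to coordinate subspaces. Let $D\ne K^k$ be spanned by vertices, let $V\subseteq D$, and let $m\ge2$. Replace $n+1$ in \eqref{eq:omega} by $\binom{n+m-1}{m-1}$, and let $\kappa_m(V,D)$ be the mass of $\{D\}$ under the resulting measure. That measure satisfies \eqref{eq:cum} with exponent $-m$. From $N_v^{m+1}=N_vN_v^m$ we get
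\begin{equation}\label{eq:rec}
\kappa_{m+1}(V,D)=\sum_{n\ge0}\E\big[\kappa_m(V+S_n^v,D)\,;\,S_n^v\subseteq D\big].
\end{equation}

\begin{lemma}\label{lem:split}
If $f$ is supported on $\{U:D(U)=D\}$, then, with $W=V+p_1+\dots+p_j$,
\[
\int f\,d\omega_V=\sum_{j\ge0}(j+1)\int_{p_1,\dots,p_j\notin D}\kappa_{j+2}(W\cap D,D)\,f(W+D)\,dv(p_1)\cdots dv(p_j).
\]
\end{lemma}
\begin{IEEEproof}[Proof of Lemma \ref{lem:split}]
Split the $n$ samples in \eqref{eq:omega} into $j$ samples outside $D$ and $s$ samples inside $D$, the latter with span $J$. Note that $(n+1)\binom nj=(j+1)\binom{s+j+1}{j+1}$. Put $Y=(W+J)\cap D=(W\cap D)+J$. The term $h(W+J)f(W+J)$ equals $h(D)f(W+D)$ if $Y=D$, and vanishes otherwise. A term $f(W+J+e_i)$ with $e_i\notin W+J$ equals $f(W+D)$ if $Y+e_i=D$, and vanishes otherwise. Hence $(Lf)(W+J)=f(W+D)\,(L1_{\{D\}})(Y)$, and summing over $s$ gives the formula.
\end{IEEEproof}

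Negative coefficients will be absorbed by means of the following claim.

\begin{claim}\label{cla:abs}
Let $w$ have finite support, let $V\subseteq U$, and let $\alpha\ge0$, $\rho>0$. For $X\gtrdot V$ with $X\not\subseteq U$, put $c_X=(\delta(X)-\delta(V))^+$. Then
\[
\alpha\sum_{\pi\gtrdot U}\big((\delta(\pi)-\delta(U))^+\big)^2\le\alpha(\delta(V)-\delta(U))^++\frac{\alpha^2}{4\rho}+\alpha\sum_Xc_X^2+\rho\sum_Xc_X\big((\delta(X+U)-\delta(X))^+\big)^2 .
\]
\end{claim}
\begin{IEEEproof}[Proof of Claim \ref{cla:abs}]
Suppose that $d=\delta(\pi)-\delta(U)>0$. The sets $X\setminus V$ with $X+U=\pi$ partition $\pi\setminus U$, so $d^2\le\sum_{X+U=\pi}c_Xd$. If $c_X>0$, then $d=s+c_X+\delta(V)-\delta(U)$ with $s=\delta(\pi)-\delta(X)$. Use $\alpha s\le\rho(s^+)^2+\alpha^2/(4\rho)$ and $\sum_Xc_X\le1$.
\end{IEEEproof}

\section{Optimal Generator Matrices for $k=3$}\label{sec:3}
Let $r=1/(q-1)$. A symmetric distribution has mass $x$ on each vertex, $ry$ on each point of weight two, and $r^2z$ on each point of weight three, where $3x+3y+z=1$. Put $P=2x+y$ and $\mu=y+z$. The three edges have mass $P$. The $3(q-1)$ lines with exactly one vertex, called \emph{cevians}, have mass $x+r\mu$. The other $(q-1)^2$ lines have mass $3ry+r(1-r)z$. By~\cite[Corollary 1]{WY}, every full-rank $w$ satisfies
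\begin{equation}\label{eq:F3}
F(w)=3+\sum_{\text{lines }\ell}h(\ell)\varphi(w(\ell))-(q-1)\sum_{\text{points }p}h(p)\varphi(w(p)).
\end{equation}
For a symmetric distribution, $F/3$ is therefore
\[
\Phi_{3,q}=1+\varphi(P)+2(q-1)\big[\varphi(x+r\mu)-\varphi(x)\big]+(q-1)^2\big[\varphi(3ry+r(1-r)z)-3\varphi(ry)\big]-(q-1)^3\varphi(r^2z).
\]

\begin{theorem}\label{thm:3}
For $k=3$ and every prime power $q$, the function $F$ has a unique minimizer, and it is symmetric. Hence
\[
\Ta(q,3)=\Tm(q,3)=\min\{\Phi_{3,q}:\ x>0,\ y,z\ge0,\ 3x+3y+z=1\}.
\]
As $q\to\infty$, this value tends to $2.643269\ldots=0.881089\ldots\cdot3$.
\end{theorem}

Thus the numerical minimizations in~\cite{WY}, which gave $2.7789$ for $q=2$ and $2.7006$ for $q=4$, were carried out over a family that contains the optimum.

The proof needs two lemmas. The first locates the center. Write $a_E,a_C,a_O$ for the value of $a$ at the mass of an edge, a cevian and another line, and set
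\begin{gather*}
b_1=2a(x)-3,\qquad b_2=3a(ry)-3,\qquad b_3=3a(r^2z)-3,\qquad A=a_E-2a(x),\\
s_E=A-b_1-(q-1)b_2,\qquad s_C=2(a_C-a(x))-b_2-(q-1)b_3 .
\end{gather*}
Let $\xi=0.19$ if $q=2$, and $\xi=0.15$ if $q\ge3$.

\begin{lemma}\label{lem:center}
There is a symmetric distribution $v$ such that $\int g\,d(w-v)\ge0$ for all $w$, and
\[
x\ge\xi,\qquad P\ge0.44,\qquad A\ge0,\qquad s_C\ge0,\qquad s_E\ge-\frac{b_1^++(q-2)b_2}{q}.
\]
\end{lemma}
\begin{IEEEproof}[Proof of Lemma \ref{lem:center}]
Let $v$ minimize $F$ among the symmetric distributions with $x\ge\xi$. Comparing power series gives $a(x+t)-a(x)\ge(1-x)^{-3}(a(t)-1)$. As $2(1-x)^{-3}>3$, we obtain $2(a_C-a(x))\ge3(a(r\mu)-1)\ge6r\mu$. Since $a-1$ is superadditive, this also gives $s_C\ge0$.

The partial derivatives of \eqref{eq:F3} at points of weight $1,2,3$ are
\begin{gather*}
g_1=2a_E+2(q-1)(a_C-a(x)),\qquad g_2=a_E+2a_C+3(q-1)(a_O-a(ry)),\\
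g_3=6a_C+3(q-2)a_O-3(q-1)a(r^2z).
\end{gather*}
The combination $\Gamma=rg_1+(1-r)g_2-g_3$ does not involve $a_O$, and
\begin{equation}\label{eq:Gamma}
\Gamma=s_E-s_C+rA-2r(a_C-a(x))=(1+r)(s_E-s_C)+r\big(b_1+(q-2)b_2-(q-1)b_3\big).
\end{equation}
If $z>0$, mass can be moved from weight three to weight one or two, so $\Gamma\ge0$.

\emph{The bound on $P$.} Suppose that $P<0.44$. Then $z=1+3x-3P>0$, $\mu=1+x-2P\ge0.27$ and $A\le0.421$. Since $(q-1)b_2\ge6y=6P-12x$, the first expression in \eqref{eq:Gamma} gives
\[
\Gamma\le\big(a(P)-6P\big)+\big(12x-4a(x)\big)+3+\big(0.421r-1.62r^2\big)\le0.549-3.736+3+0.028<0 .
\]
Here the first bracket is convex on $[0.3,0.44]$, and the second decreases for $x\ge0.15$. This contradiction proves $P\ge0.44$.

\emph{The constraint on $x$ is inactive.} Suppose that $x=\xi$. Then $y=P-2\xi>0$, so minimality forces $g_1\ge g_2$. On the other hand, $a'\ge2$ gives
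\[
g_1-g_2\le A+2(q-2)(a_C-a(x))-6(1+r)y-6(1-r)\mu .
\]
For $q=2$ the right side is $A-12y$. It is convex in $y\in[0.06,\,0.43/3]$ and is below $-0.36$ at both ends. For $q\ge3$ we have $y\in[0.14,\,11/60]$, $\mu=0.55-2y$ and $r\mu\le0.135$. In this range $2(a_C-a(x))\le6.52r\mu+15r^2\mu^2$, so
\[
g_1-g_2\le A-6y+0.52\mu+r(15\mu^2-6y).
\]
This bound is convex in $y$. At the two ends it is at most $-0.27+0.26r$ and $-0.02-0.59r$. In all cases $g_1<g_2$, a contradiction.

Hence $x>\xi$, and $v$ is a local minimizer among all symmetric distributions. As $g$ is constant on each weight class, $\int g\,d(w-v)\ge0$ for every $w$.

\emph{The bounds on $A$ and $s_E$.} Let $z>0$. The second expression in \eqref{eq:Gamma}, with $r/(1+r)=1/q$, gives the bound on $s_E$. The first gives $(1+r)A\ge b_1$, so $A\ge0$ if $b_1\ge0$. If $b_1<0$, then $A>a(0.44)-3>0$.

Let $z=0$. Then $P=x+\frac13$, so $a_E\ge\frac94a(x)$ and $A>0$. The function $A-b_1=a(x+\frac13)-4a(x)+3$ increases for $x\ge0.15$ and exceeds $1.2$. It suffices to show that $\big(q-1-\frac{q-2}q\big)b_2\le1.2$. Using $y\le\frac13-\xi$, this quantity is at most $1.09$, $1.07$, $1.01$ for $q=2,3,4$. For $q\ge5$, convexity gives $(q-1)b_2\le12(a(11/240)-1)<1.19$.
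\end{IEEEproof}

\begin{lemma}\label{lem:rem3}
Let $v$ be as in Lemma~\ref{lem:center}. If $F(w)\le9$, then $R(0)\ge\frac13\sum_p\delta(p)^2$.
\end{lemma}
\begin{IEEEproof}[Proof of Lemma \ref{lem:rem3}]
Write $\delta_p=\delta(p)$, $w_p=w(p)$, $a_U=a(v(U))$ and $t_{p\ell}=\delta(\ell)-\delta_p$. By \eqref{eq:cum},
\begin{equation}\label{eq:R3}
R(0)=3\sum_p\delta_p^2+\sum_p\sum_{\ell\ni p}\omega(p)\,t_{p\ell}^2+\sum_\ell\omega(\ell)\,\delta(\ell)^2,
\end{equation}
where $\omega(p)=h(p)a_p/(1-w_p)-3$ and $\omega(\ell)=h(\ell)a_\ell/(1-w(\ell))-3-\sum_{p\in\ell}\omega(p)$. We charge every negative term to the squares $\delta_p^2$ and $t_{p\ell}^2$.

First let $p$ be a point that is not a vertex. Sample sequences consisting only of $p$ contribute $3/(1-w_p)$ to $F(w)$. Those with exactly one other sample contribute at least $1/(1-w_p)$. Hence $\varphi(w_p)\le5/4$. Moreover, $z\le1-\frac32P\le0.34$. So for $q\ge3$ we have $v(p)\le11/120$ and $a_p\le1.213$.

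\emph{Step 1: lines.} Since $\varphi$ is superadditive,
\[
\omega(\ell)\ge s_\ell+\sum_{p\in\ell}\big(h(\ell)a_\ell-h(p)a_p\big)\varphi(w_p).
\]
Here $s_\ell=s_E$ for an edge, $s_\ell=s_C\ge0$ for a cevian, and $s_\ell=3(a_\ell-1)-3\sum_{p\in\ell}(a_p-1)\ge0$ otherwise. The bracket is nonnegative if $\ell$ has no vertex. It is also nonnegative if $p$ is a vertex, because $A\ge0$. In the remaining cases it is at least $-0.3$:
\begin{itemize}
\item On a cevian, $a_\ell\ge a(x)a_p$, so the bracket is at least $b_1a_p$. Here $b_1>0$ for $q=2$, and $b_1\ge-0.232$ for $q\ge3$.
\item On an edge, $a_\ell/a_p=\big(\frac{1-ry}{1-P}\big)^2$. For $q\ge3$ this is at least $(0.93/0.56)^2>2.757$. For $q=2$ it is at least $(0.94/0.56)^2>2.81$, and $a_p<1.37$.
\end{itemize}
We use $0.3\,\delta(\ell)^2\le t_{p\ell}^2+\frac37\delta_p^2$. A non-vertex $p$ lies on at most three lines with a vertex. So the charge is at most $\varphi(w_p)$ on each $t_{p\ell}^2$, and at most $\frac97\varphi(w_p)$ on $\delta_p^2$.

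\emph{Step 2: edges.} Since $\frac{q-2}{q(q-1)}\le\frac16$, Lemma~\ref{lem:center} gives, for each edge $E$,
\[
-s_E\,\delta(E)^2\le\frac{b_1^+}2\sum_{\text{vertices }p\in E}(t_{pE}^2+\delta_p^2)+\frac{b_2}3\sum_{\text{other }p\in E}(t_{pE}^2+\delta_p^2).
\]
The last sum is needed only for $q\ge3$, where $b_2/3\le0.22$. For a non-vertex, $\omega(p)=3(a_p-1)+3a_p\varphi(w_p)$. After Steps 1 and 2, the coefficient of $t_{p\ell}^2$ is therefore still at least $2(a_p-1)+2w_p\ge2|\delta_p|$.

Suppose that $b_1\ge0$. Then $\omega(e_i)\ge b_1$, which covers the charges on $t_{e_iE}^2$. The total charge on $\delta_p^2$ is at most $b_1\le\frac32$ for a vertex, and at most $1.83$ otherwise. This proves the lemma in this case, which includes $q=2$.

\emph{Step 3: vertices, when $b_1<0$.} Write $\delta_i=\delta(e_i)$. If $\delta_i\ge0$, then $2a(x)\ge3(1-x)$ gives $\omega(e_i)\ge3\delta_i$. If $\delta_i<0$, then
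\[
\alpha:=\omega(e_i)^-\le(0.232-2w(e_i))^+\le\min\{0.232,\ 1.55|\delta_i|\},
\]
and we must pay for $\alpha\sum_{\ell\ni e_i}d_\ell^2$, where $d_\ell=\delta(\ell)-\delta_i$. By Claim~\ref{cla:abs} with $V=0$, $U=e_i$ and $\rho=1$, the lines with $d_\ell>0$ cost at most
\[
2.16\,\delta_i^2+\sum_{p\ne e_i}\delta_p^+\big(t_{p,p+e_i}^2+\alpha\delta_p^+\big).
\]
Now let $d_\ell<0$. Let $e_j$ be the second vertex of $\ell$, omitting its term if there is none, and let $p$ run over the non-vertices of $\ell$. From $|d_\ell|\le\delta_j^-+\sum_p\delta_p^-$ we get $d_\ell^2\le(\delta_j^-)^2+2|d_\ell|\sum_p\delta_p^-$. When $\delta_p<0$ we have $|d_\ell|=\delta_p^--t_{p\ell}-|\delta_i|$. Also $-2\alpha(t+|\delta_i|)\le t^2$ for all real $t$, since $\alpha\le2|\delta_i|$. Thus
\[
\alpha d_\ell^2\le\alpha(\delta_j^-)^2+\sum_p\delta_p^-\big(t_{p\ell}^2+2\alpha\delta_p^-\big).
\]
Summing over $i$, each $t_{p\ell}^2$ is charged at most $2|\delta_p|$ for a non-vertex and at most $\delta_p^+$ for a vertex. Both amounts are available. The total charge on $\delta_p^2$ from all three steps is at most
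\begin{itemize}
\item $2.16+2(0.232)<2.63$ for a vertex;
\item $\frac97\cdot\frac54+0.22+3(0.232)<2.53$ for a non-vertex with $\delta_p\ge0$;
\item $\frac97(0.11)+0.22+6(0.232)<1.76$ for a non-vertex with $\delta_p<0$, since then $w_p<11/120$.
\end{itemize}
The coefficient of $\delta_p^2$ in \eqref{eq:R3} is $3$, so more than $\frac13$ remains.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:3}]
The uniform distribution on the vertices has $F=9$. By Lemmas~\ref{lem:exp}, \ref{lem:center} and~\ref{lem:rem3}, every $w$ with $F(w)\le9$ satisfies
\begin{equation}\label{eq:growth}
F(w)\ge F(v)+\frac13\sum_p(w(p)-v(p))^2 .
\end{equation}
So $v$ is the unique minimizer.

It lies in the compact convex region given by $x\ge0.15$, $P\ge0.44$ and $y,z\ge0$. There, by Taylor expansion as in~\cite{WY}, $\Phi_{3,q}$ converges uniformly to
\[
\Phi_3=\frac1{1-P}+2\mu\,a(x)+6y^2+6yz+z^2-z .
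\]
In the coordinates $(x,P)$, the Hessian of $\Phi_3$ is
\[
\begin{pmatrix}4a'(x)-6+2\mu a''(x)&12-4a'(x)\\12-4a'(x)&a'(P)-6\end{pmatrix}.
\]
Since $P\ge\max\{0.44,2x\}$, each diagonal entry exceeds the absolute off-diagonal entry by more than $\frac12$; the worst case is $(x,P)=(0.22,0.44)$. So the Hessian is at least $\frac12I$. At $(x,P)=(0.1602,0.4713)$ we have $\Phi_3=2.6432696$ to seven decimals, and $\|\nabla\Phi_3\|^2<3\cdot10^{-7}$. The minimum is thus at most $3\cdot10^{-7}$ below this value.
\end{IEEEproof}

\begin{corollary}\label{cor:mon}
For every $q$, neither $\Ta(q,n,3)$ nor $\Tm(q,n,3)$ is eventually monotone in $n$.
\end{corollary}
\begin{IEEEproof}[Proof of Corollary \ref{cor:mon}]
Both sequences converge to their infimum $T=F(v)/3$. We have $T<3$, because $g_1>g_2$ at the uniform distribution on the vertices. By Dirichlet's simultaneous approximation theorem, there are infinitely many $n$ along which every $nv(p)$ is within $o(1)$ of an integer. Rounding gives a symmetric matrix of length $n$ whose distribution has the same support as $v$ and lies within $o(1/n)$ of it. As $g$ is constant on this support, both quantities are $T+o(n^{-2})$ at length $n$. At length $n+1$, the number $(n+1)x$ has distance $x-o(1)$ from the integers. By \eqref{eq:growth}, both quantities are then at least $T+\Omega(n^{-2})$. So both sequences increase infinitely often, and they must also decrease infinitely often.
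\end{IEEEproof}

\section{Optimal Generator Matrices for $k=4$}\label{sec:4}
Let $v_q$ be the symmetric distribution over $\F_q$ with mass $x$ on each vertex, total mass $y$ on each support of size two, no mass on weight three, and total mass $u=1-4x-6y$ on weight four. By~\cite[Appendix A]{WY}, $F(v_q)/4$ tends, as $q\to\infty$, to
\begin{align}
\Phi_4(x,y)={}&\frac1{1-3x-3y}+\frac{3(y+u)}{(1-2x-y)^2}-\frac{3u}{(1-x)^2}+\frac{3(6y^2+6yu+u^2)}{(1-x)^3}\notag\\
&+u-12yu-2u^2+96y^3+90y^2u+18yu^2+u^3 .\label{eq:Phi4}
\end{align}
At $(x,y)=(0.1062,\,0.085925)$, substitution gives, to the digits shown,
\[
\Phi_4=3.45115807,\qquad\nabla\Phi_4=(-9.65,\ 0.86)\cdot10^{-5},\qquad\nabla^2\Phi_4=\begin{pmatrix}126.7&96.7\\96.7&97.4\end{pmatrix}.
\]
The least eigenvalue exceeds $14$. On the disc of radius $10^{-5}$ about this point, all third derivatives are below $10^5$ in absolute value, so the Hessian is at least $10I$. The gradient therefore points outward on the boundary, and the disc contains a unique critical point. From now on $(x,y)$ is this point, and $\Phi_4^*=\Phi_4(x,y)=3.451158\ldots$.

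\begin{theorem}\label{thm:4}
For all $q$ and $n\ge4$, it holds that $\Tm(q,n,4)\ge\Ta(q,n,4)\ge\Phi_4^*$. Moreover,
\[
\lim_{q\to\infty}\Ta(q,4)=\lim_{q\to\infty}\Tm(q,4)=\Phi_4^*=0.862789\ldots\cdot4 .
\]
For all sufficiently large $q$, the function $F$ has a unique minimizer, it is symmetric, and $\Ta(q,4)=\Tm(q,4)$.
\end{theorem}

As the center we use a generic version $v$ of $v_q$. Let $K$ be the Laurent series field over $\F_q$. Choose a support as under $v_q$, and fill it with independent Haar-distributed power series. A nonzero polynomial in these entries vanishes with probability zero. This has two consequences.
\begin{itemize}
\item Every subspace $U$ satisfies $v(U)=v(D(U))$.
\item Given the supports, the ranks of $S_n^v$ and $S_n^v+e_i$ almost surely take their generic values, which do not depend on the field. By the Schwartz--Zippel lemma, the same values occur under $v_q$ with probability $1-O(1/q)$. Since $\E\,h(S_n)\le4(1-x)^n$ for both distributions, $F(v)=\lim_qF(v_q)=4\Phi_4^*$.
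\end{itemize}

Put $a_1=a(x)$, $a_2=a(2x+y)$ and $a_3=a(3x+3y)$. Table~\ref{tab} lists the coefficients $\kappa_2(V,D)$. Each entry follows from \eqref{eq:cum} with $X=D$, by subtracting the masses of the smaller subspaces as given by Lemma~\ref{lem:split}. In the same way,
\[
\kappa_3(0,\text{vertex})=\frac3{(1-x)^3}-4>0.2,\qquad
\kappa_3(0,\text{edge})=\frac2{(1-2x-y)^3}-\frac6{(1-x)^3}+4-12y>0.35 .
\]
For example, take $V=0$ and let $D$ be a face. From $a_3$ we subtract $4$ for the zero space, $3\kappa_2(0,\text{vertex})$ for the vertices, $24y$ for the other points, $3\kappa_2(0,\text{edge})$ for the edges, $6y\,\kappa_3(0,\text{vertex})$ for the lines with one vertex, and $72y^2$ for the lines with none.

\begin{table}[ht]
\centering
\caption{The coefficients $\kappa_2(V,D)$, evaluated at the center of the disc}\label{tab}
\begin{tabular}{|l|l|l|r|}\hline
$D$&$V$&$\kappa_2(V,D)$&Value\\\hline
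$0$&$0$&$4$&$4$\\\hline
vertex&$0$&$3a_1-4$&$-0.2447$\\
&$D$&$3a_1$&$3.7553$\\\hline
edge&$0$&$2a_2-6a_1+4-8y$&$-0.1358$\\
&vertex&$2a_2-3a_1$&$0.3069$\\
&other point&$2a_2-4$&$0.0622$\\
&$D$&$2a_2$&$4.0622$\\\hline
face&$0$&$a_3-6a_2+9a_1-4-6y(3(1-x)^{-3}-4)-72y^2$&$0.016$\\
&vertex&$a_3-4a_2+3a_1-6y(1-x)^{-3}$&$0.481$\\
&point of weight $2$&$a_3-2a_2-3a_1+4-16y$&$0.380$\\
&point of weight $3$&$a_3-9a_1+8-24y$&$0.244$\\
&line, or $D$&at least $a_3-2a_2$&$1.510$\\\hline
\end{tabular}
\end{table}

The signs in the table, and all numerical inequalities used below, hold throughout the disc. By \eqref{eq:rec}, all $\kappa_m(V,D)$ with $m\ge2$ are nonnegative, with just two exceptions:
\begin{equation}\label{eq:neg}
\kappa_2(0,\text{vertex})\ge-\varepsilon,\qquad\kappa_2(0,\text{edge})\ge-\eta,\qquad\text{where }\varepsilon=0.245,\ \eta=0.136 .
\end{equation}
The Appendix shows that these two can be absorbed, which gives the next lemma.

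\begin{lemma}\label{lem:rem4}
For the center $v$ and every finitely supported full-rank $w$,
\[
R(0)\ge0.04\Big(\sum_{\text{points }p}\delta(p)^2+\sum_{\text{edges }E}\delta(E)^2+\sum_{\text{faces }\Pi}\delta(\Pi)^2\Big).
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:4}]
Scaling and permuting coordinates preserves generic ranks, so $g(p)$ depends only on the weight of $p$. Call its values $g_1,\dots,g_4$. Since $(x,y)$ is a critical point of $\Phi_4$, we have $g_1=g_2=g_4$.

For $f(U)=1_{p\notin U}$, the exchange property gives $(Lf)(U)=h(U)-h(U+p)$. Hence $g(p)=\mathrm{const}+\omega_0\{U:p\in U\}$. We average this over generic $p$ with a fixed support. Such a point lies in a fixed $U$ with positive probability only if $U$ contains all the vertices in that support. Therefore $g_3-g_4=\kappa_2(0,\text{face})>0$. Since $v$ has no mass on weight three, $\int g\,d(w-v)\ge0$ for every $w$.

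Regard a distribution $w$ over $\F_q$ as a distribution over $K$. This does not change $F(w)$, so Lemmas~\ref{lem:exp} and~\ref{lem:rem4} give $F(w)\ge4\Phi_4^*$. Together with \eqref{eq:min} and $\Tm(q,4)\le F(v_q)/4\to\Phi_4^*$, this proves the first two assertions.

For the last assertion, let $w$ minimize $F$ over $\F_q$, and let $q\to\infty$. Then $F(w)\le F(v)+o(1)$, so the three sums in Lemma~\ref{lem:rem4} are $o(1)$. In particular, the $w$-mass of each support tends to its $v$-mass. Let $\bar w$ be obtained by averaging $w$ over each weight class. We now work over $\F_q$ with center $\bar w$.

The series defining $\kappa_2(V,D)$ and $\kappa_3(V,D)$ have uniformly geometric tails, and their terms are determined by ranks. By the Schwartz--Zippel lemma they converge to the values above, uniformly in $V$. So for large $q$, by \eqref{eq:rec} and Lemma~\ref{lem:split}, the only negative terms in $B(V)$ are multiples of $Q(U)$ with $U=V\oplus D$, where $D=D(U)$ is a vertex or an edge. Their coefficients are at least $-0.25$ and $-0.14$, respectively.

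Recall that $R(0)$ is the sum of $B(\text{span})$ over all finite sequences of $w$-samples, weighted by their probabilities. Take a sequence with span $V$ and a negative term as above.
\begin{itemize}
\item If $D$ is a vertex, append it. The term $\kappa_2(D,D)Q(U)$ of $B(U)$ contributes the coefficient $3a_1x-o(1)>0.39$.
\item If $D$ is an edge, append two distinct points of $D$. The same term contributes $2a_2((2x+y)^2-2x^2)-o(1)>0.26$.
\end{itemize}
The extended sequence determines $U$, $D$ and the original sequence, so no term is used twice. All negative terms are thus cancelled, and $R(0)\ge4Q(0)$. The linear term vanishes by symmetry, so $F(w)\ge F(\bar w)+4\sum_p(w(p)-\bar w(p))^2$. Hence $w=\bar w$. If $w'$ is another minimizer, the same argument with center $w'$ has a nonnegative linear term and gives $w=w'$.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
For codes of unrestricted length, symmetric column distributions are optimal for $k=3$ over every finite field and for $k=4$ over all sufficiently large fields. We also determined both limiting constants. Two questions are not settled here.
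\begin{itemize}
\item For $k=4$ we give no explicit threshold on $q$, and optimality of symmetric distributions over small fields remains open.
\item Lemmas~\ref{lem:exp} and~\ref{lem:split} hold for all $k$, but the absorption arguments use numerical properties of the center. Problem~\ref{pro:sym} remains open for $k\ge5$.
\end{itemize}

\appendices
\section{Proof of Lemma \ref{lem:rem4}}
We bound $R(V)$ for lines, then for points, and then for $V=0$, using
\begin{equation}\label{eq:Rrec}
(1-w(V))R(V)=B(V)+\sum_{X\gtrdot V}w(X\setminus V)R(X).
\end{equation}
Lower bounds on $B(V)$ come from Lemma~\ref{lem:split}: we keep all negative terms and some positive ones. By \eqref{eq:neg}, negative terms occur only when $j=0$ and $V$ contains no vertex. The terms with $D=0$ and $j=0,1,2$ have coefficients $4,8,12$. We also use the following fact.

\medskip\noindent
(G) \emph{Fix a subspace $U$. For $v$-almost every $p$ outside $\bigcup_i(U+e_i)$, the set $(U+p)\setminus U$ contains no vertex and no point of the support of $w$. In particular, $\delta(U+p)=\delta(U)$.}
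\medskip

Indeed, if it contains one of these finitely many points $p_0$, then $p\in U+p_0$. Almost surely this forces $p\in D(U+p_0)$. So $U+p_0$ contains a vertex $e_i\notin U$, and $p\in U+e_i$.

\emph{Step 1: planes and lines.} For a plane, $B\ge0$ and hence $R\ge0$. For an edge $E$ we have $B(E)\ge4.06\,Q(E)$. For a line with one vertex we have $B(\ell)\ge3.755\,Q(\ell)$.

Let $\ell$ have no vertex, so that $\delta(\ell)=w(\ell)$. The planes $\ell+e_i$ have total $v$-mass at most $4x+3y<0.69$. With $\pi$ running over those that have exactly one vertex, (G) gives
\[
B(\ell)\ge4Q(\ell)+8(0.31)\delta(\ell)^2-\varepsilon\sum_\pi\delta(\pi)^2\ge3.5\,Q(\ell).
\]
The last step uses $\delta(\pi)^2\le2(\delta(\pi)-\delta(\ell))^2+2\delta(\ell)^2$. For every line, $R(\ell)\ge B(\ell)/(1-w(\ell))$.

\emph{Step 2: points.} Fix a point $p$. Put $\gamma_\ell=\delta(\ell)-\delta(p)$ for lines $\ell\ni p$, and $t_E=\delta(p+E)-\delta(p)$ for edges $E\not\ni p$. We claim that
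\begin{align}
R(p)&\ge3.755\,Q(p)+\frac12\sum_{E\not\ni p}t_E^2+\sum_{E\ni p}\big(0.306+4w(E\setminus p)\big)Q(E)&&\text{if $p$ is a vertex},\label{eq:Rv}\\
R(p)&\ge3\sum_{\ell\ni p}(\gamma_\ell^+)^2+\frac12\sum_{E\not\ni p}(t_E^+)^2+\sum_{E\ni p}4w(E\setminus p)\,Q(E)&&\text{otherwise}.\label{eq:Rp}
\end{align}
By (G), almost every non-vertex $p_1$ on an edge $E\not\ni p$ has $Q(p+p_1)\ge t_E^2$. If $p$ is a vertex, the terms with $D=p$ and $j=1$ therefore give at least $6y(1-x)^{-3}t_E^2\ge\frac12t_E^2$ for each such $E$. Now \eqref{eq:Rv} follows from Table~\ref{tab}, \eqref{eq:Rrec} and Step 1.

Let $p$ be a non-vertex, and let $\mathcal I$ be the set of lines through $p$ with exactly one vertex. Then
\[
B(p)\ge4Q(p)-\varepsilon\sum_{\ell\in\mathcal I}Q(\ell)+8y\sum_{E\not\ni p}t_E^2-\eta\sum_E{}'\,(t_E+\delta(p))^2+12\,n_p\,\delta(p)^2 .
\]
Here $\sum'$ runs over the edges $E\not\ni p$ for which $p+E$ is not a face. The number $n_p$ is the probability that $p$ and two $v$-samples span a plane with no vertex. Put $M=1-4x$. According as $p$ has weight $4$, $3$ or $2$, the sum $\sum'$ has $6$, $3$ or $1$ terms, and two applications of (G) give
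\[
n_p=M^2-6y^2>0.28,\qquad n_p=M^2-12y^2>0.24,\qquad n_p=(M-y)^2-9y^2>0.17 .
\]
Since $(t+s)^2\le\frac43t^2+4s^2$ and $8y-\frac43\eta>\frac12$, we get
\begin{equation}\label{eq:Bp}
B(p)\ge4Q(p)-\varepsilon\sum_{\ell\in\mathcal I}Q(\ell)+\frac12\sum_{E\not\ni p}t_E^2 .
\end{equation}
Insert this and Step 1 into \eqref{eq:Rrec}. The coefficient of $Q(\ell)$ is then bounded as follows.
\begin{itemize}
\item If $\ell$ has no vertex, it is at least $3\gamma_\ell^+$.
\item If $\ell$ is an edge, it is at least $4w(\ell\setminus p)(1+w(\ell))\ge4w(\ell\setminus p)+\gamma_\ell^+$. Indeed, $\gamma_\ell>0$ implies $w(\ell)>2x+y>\frac14$.
\item If $\ell\in\mathcal I$, it is at least $3.755(x+\gamma_\ell)-\varepsilon$. For $\gamma_\ell\ge0$ this is at least $3\gamma_\ell$. For $-x\le\gamma_\ell<0$ it is at least $-\alpha_\ell$, where $\alpha_\ell=\varepsilon|\gamma_\ell|/x\le\min\{\varepsilon,\,2.31|\gamma_\ell|\}$.
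\end{itemize}
For each $\ell\in\mathcal I$ with $\gamma_\ell<0$ we must pay for $\alpha_\ell\sum_{\pi\gtrdot\ell}d_\pi^2$, where $d_\pi=\delta(\pi)-\delta(\ell)$.

If $d_\pi<0$, then $\pi$ contains a second vertex. So $\pi=p+E$ for an edge $E\not\ni p$ through the vertex of $\ell$, and $t_E=d_\pi+\gamma_\ell<d_\pi$. Each $E$ arises at most twice. These terms thus cost at most $2\varepsilon\sum_E(t_E^-)^2\le\frac12\sum_E(t_E^-)^2$, which \eqref{eq:Bp} provides.

For the terms with $d_\pi>0$, apply Claim~\ref{cla:abs} with $V=p$, $U=\ell$ and $\rho=1$. Its last sum consists of terms of $Q(X)$ multiplied by $\gamma_X^+$. A given pair $(X,\pi)$ occurs for at most three lines $\ell$, and for at most one if $X$ is an edge. So the coefficients listed above pay for it, leaving $4w(E\setminus p)Q(E)$ for an edge $E\ni p$. The other terms total at most
\[
\Big(2.31+\frac{2.31^2}4\Big)\sum_\ell(\gamma_\ell^-)^2+4\varepsilon\sum_\ell(\gamma_\ell^+)^2\le4Q(p)-3\sum_\ell(\gamma_\ell^+)^2 .
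\]
This proves \eqref{eq:Rp}.

\emph{Step 3: the zero space.} Write $\delta_i=\delta(e_i)$ and $\lambda=1-4x-3y$. By (G), the terms of $B(0)$ with $D=0$ and $j=1,2$ supply the following squares.
\begin{itemize}
\item They supply $\delta_i^2$ when $e_i+p_1$, respectively $e_i+p_1+p_2$, has only one vertex. The coefficient is $8\lambda+12(\lambda^2-3y^2)>3.48$.
\item They supply $\delta(E)^2$ when one sample is a non-vertex of $E$ and the other, if any, lies outside both faces through $E$. The coefficient is $8y+24y(y+u)>0.98$.
\item They supply $\delta(\Pi)^2$ when $p_1,p_2$ are non-vertices on different edges of $\Pi$. The coefficient is $72y^2>0.53$.
\end{itemize}
Hence
\begin{equation}\label{eq:B0}
B(0)\ge4\sum_p\delta(p)^2+3.48\sum_i\delta_i^2+0.98\sum_E\delta(E)^2+0.53\sum_\Pi\delta(\Pi)^2-\varepsilon\sum_iQ(e_i)-\eta\sum_EQ(E).
\end{equation}
We insert \eqref{eq:Rv}, \eqref{eq:Rp} and \eqref{eq:B0} into $R(0)=B(0)+\sum_pw(p)R(p)$.

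\emph{Vertices.} The coefficient of $Q(e_i)$ is $3.755(x+\delta_i)-\varepsilon$. It is at least $3\delta_i$ if $\delta_i\ge0$. If $\delta_i<0$, its negative part $\alpha$ satisfies
\[
\alpha\le\varepsilon,\qquad\alpha\le2.31|\delta_i|,\qquad\alpha\le\frac{3.755^2}{4(3.755x-\varepsilon)}\,\delta_i^2\le23\,\delta_i^2 .
\]
Only the three edges through $e_i$ can have $\delta(\ell)-\delta_i<0$, and this difference is at least $-(x+y)$. They cost at most $3(x+y)^2\alpha\le2.55\,\delta_i^2$.

To the other lines apply Claim~\ref{cla:abs} with $V=0$, $U=e_i$ and $\rho=\frac32$. Each pair $(p,\ell)$ occurs for at most two $i$. So the last sum in the claim is paid by the first term of \eqref{eq:Rp} if $p$ is a non-vertex, and by $3\delta_j^+Q(e_j)$ if $p=e_j$. Since $2.31+2.31^2/6<3.2$, the total remaining cost of the vertex $e_i$ is at most
\begin{equation}\label{eq:costv}
5.75\,(\delta_i^-)^2+\varepsilon\sum_p(\delta(p)^+)^2 .
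\end{equation}

\emph{Edges.} Let $s=w(E)$, let $s_0\le s$ be the $w$-mass of the two vertices of $E$, and let $\sigma_E=\sum_{p\in E}\delta(p)^2$. The coefficient of $Q(E)$ is
\[
0.306s_0+4\Big(s^2-\sum_{p\in E}w(p)^2\Big)-\eta=4s^2-4\sigma_E-(8x-0.306)s_0+8x^2-\eta .
\]
Let $\beta$ be its negative part. The left side shows that $\beta\le\eta$. A discriminant computation gives $0.0458+0.544s-4s^2\le1.8\,(s-2x-y)^2$ for all real $s$. The right side therefore shows that $\beta\le4\sigma_E+1.8\,\delta(E)^2$.

Only the two faces $\Pi\supset E$ can have $d=\delta(\Pi)-\delta(E)<0$. In that case $|d|\le x+2y<0.28$, so $d^2\le\delta(\Pi)^2+0.56\,\delta(E)^+$.

To the other planes apply Claim~\ref{cla:abs} with $V=0$, $U=E$ and $\rho=\frac12$. Its last sum is paid by the middle terms of \eqref{eq:Rv} and \eqref{eq:Rp}. Furthermore,
\[
1.12\,\beta|\delta(E)|+\tfrac12\beta^2\le0.7\,\delta(E)^2+0.948\,\beta^2\le0.94\,\delta(E)^2+0.52\,\sigma_E ,
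\]
where the last step multiplies the two bounds on $\beta$. So the total remaining cost of $E$ is at most
\begin{equation}\label{eq:coste}
0.94\,\delta(E)^2+0.52\,\sigma_E+\eta\sum_{\Pi\supset E}\delta(\Pi)^2+\eta\sum_p(\delta(p)^+)^2 .
\end{equation}

Finally, subtract \eqref{eq:costv} for the four vertices and \eqref{eq:coste} for the six edges from the positive part of \eqref{eq:B0}. The remaining coefficients are at least
\begin{itemize}
\item $7.48-5.75-3(0.52)=0.17$ on $\delta_i^2$ when $\delta_i<0$;
\item $4-4\varepsilon-6\eta-3(0.52)>0.6$ on $\delta(p)^2$ when $\delta(p)\ge0$, which includes every non-vertex;
\item $0.98-0.94=0.04$ on $\delta(E)^2$;
\item $0.53-3\eta>0.12$ on $\delta(\Pi)^2$.
\end{itemize}
This proves Lemma~\ref{lem:rem4}.\hfill$\blacksquare$

\end{document}
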